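# Abstract Interpretation of Reverting Networks: A Counterexample to Completeness and a Short Proof of a Restricted Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpernas et al. gave an algorithm for checking the safety of networks of stateful middleboxes. It runs in polynomial time when the number of state queries per middlebox is bounded. Their main theorem asserts that it loses no precision when channels are unordered and middleboxes may revert to their initial states.

We show that this theorem is false, so it has no proof at full strength. The algorithm raises a false alarm on a network with two hosts and one middlebox with two queries. Moreover, safety of unordered reverting networks is PSPACE-complete already with two queries, so no other algorithm has the claimed guarantees unless P = PSPACE.

We give a short proof of a corrected theorem. The analysis is always sound, and it is exact for unordered reverting networks when the parts of the state that it tracks satisfy a separation condition. This proves the original claim for middleboxes with at most one query. It also yields an exact analysis of all unordered reverting networks, which may take exponential time.

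## 1 Introduction

Middleboxes, such as firewalls and caches, decide how to treat a packet by consulting a state that earlier packets have modified. Safety of networks of finite-state middleboxes is undecidable over FIFO channels and EXPSPACE-complete over unordered channels [2]. Alpernas et al. [1] therefore use abstract interpretation. For each channel, their analysis records which packets may occur on it. For each middlebox and packet, it records the possible *packet states*, that is, the answers that the middlebox's queries may give for that packet.

Their completeness theorem [1, Thm. 4] states that this analysis is exact for *unordered reverting* networks, in which packets may be reordered and any middlebox may reset at any time.

```
not (0 in busy) and not (p.src in owner) =>     // acquire
        busy(0) := true;  owner(p.src) := true
□ 0 in busy and p.src in owner =>               // release
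        busy(0) := false; owner(p.src) := false
□ not (0 in busy) and p.src in owner => abort
```

**Fig. 1.** The lock middlebox. Both of its ports run this code on the incoming packet `p`. Both relations start empty.

As an example, let hosts $a$ and $b$ share the lock of Fig. 1. The lock is busy exactly when it has an owner, and it never has two, so it never aborts. The analysis finds that "busy and owned by $a$" and "busy and owned by $b$" are both possible, but it cannot record that they exclude each other. It therefore lets $b$ release the lock while $a$ owns it, and reports an error. Locks are the classical source of imprecision in thread-modular verification [7–9], and we borrow the example from there.

***Our approach.*** We treat a middlebox state as a valuation of Boolean cells, and let the analysis track its restrictions to chosen sets of cells, called *views*. The packet states of [1] are one choice of views. Resetting the network and replaying a run, an idea taken from [1], combines any reachable packet with any reachable valuation of *one* view. It does not combine valuations of two views of the same middlebox. We obtain exactness from a condition under which that second combination is never needed.

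The contributions of this paper are as follows.

- We refute [1, Thm. 4], and show that no sound transformer on the same abstract domain avoids the false alarm (Theorem 2). Soundness is unaffected (Theorem 1).
- We prove exactness for unordered reverting networks with *separated* views (Theorem 3). This is a corrected statement and does not imply the original one. Its proof needs two short lemmas and one closure check. The argument of [1] uses a second semantics, a bisimulation, three stickiness lemmas and an induction on iterations.
- We show that safety of unordered reverting networks is in P with at most one query per middlebox (Corollary 1) and PSPACE-complete with two (Theorem 4).

All proofs are in App. A. They use no result of [1].

## 2 Middlebox Effects

This section recalls the language AMDL of [1] and isolates the property of it that we need.

### 2.1 Syntax

A network has finite sets $H$ of hosts, $M$ of middleboxes, $E$ of directed channels and $P$ of packets. Packets have a fixed number of fields over explicitly given finite domains. Our examples use triples $(\mathit{src},\mathit{dst},\mathit{type})\in H\times H\times T$. A *located packet* is a pair $x=(e,p)\in E\times P$. We write $X_m$ for the set of located packets whose channel enters the middlebox $m$.

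A middlebox stores relations over finite domains. For each port, its program offers a nondeterministic choice of guarded commands $\mathit{cond}\Rightarrow\mathit{action}$. An *atom* is a constant or a field of the input packet. A condition is a Boolean combination of equalities between atoms and *queries* $\bar a\ \mathbf{in}\ r$, where $\bar a$ is a tuple of atoms and $r$ is a relation. An action is a sequence of assignments $r(\bar a):=\mathit{cond}$, outputs of packets built from atoms, and **abort** commands. We write $Q(m)$ for the set of distinct queries of $m$.

### 2.2 Semantics and Locality

***Middlebox States.*** A *cell* is an expression $r(\bar d)$, where $\bar d$ is a tuple in the domain of $r$. A state of $m$ is either a Boolean valuation of its cells or the error state $\mathit{err}$. The initial state $s_m^0$ is part of the input. We write $s|_B$ for the restriction of $s$ to a set $B$ of cells, with $\mathit{err}|_B=\mathit{err}$.

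Substituting the fields of a packet $p$ into a query names a cell. Let $C_m(p)$ be the set of cells named in this way by $Q(m)$. For $x=(e,p)\in X_m$, let $C(x)\subseteq C_m(p)$ be the cells named by the queries in the code for the port of $e$.

***Middlebox Transitions.*** Executing an enabled command has an *effect* $(w,o)$. Here $o$ is the multiset of located packets that it outputs. If the command aborts, then $w=\mathit{err}$. Otherwise $w$ is the partial valuation that gives each assigned cell the last value assigned to it. Let $\delta(x,s)$ be the set of possible effects of input $x$ in state $s$. In the state $\mathit{err}$, no effect other than $(\mathit{err},\emptyset)$ is possible.

For a valuation $u$ of a set $B$, let $u\lhd w$ be $u$ overwritten by $w$ on $B\cap\operatorname{dom}w$. If $u$ or $w$ is $\mathit{err}$, put $u\lhd w=\mathit{err}$. Thus the effect $(w,o)$ takes the state $s$ to $s\lhd w$.

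**Lemma 1 (Locality).** *The set $\delta(x,s)$ depends only on $x$ and $s|_{C(x)}$. Also, $(s\lhd w)|_B=(s|_B)\lhd w$ for every set $B$ of cells.*

We may therefore write $\delta(x,v)$ when $v$ is $\mathit{err}$ or a valuation of any superset of $C(x)$.

## 3 Network Semantics

***Configurations.*** A configuration $(\sigma,\pi)$ consists of a state $\sigma(m)$ for each middlebox and a finite multiset $\pi$ of pending located packets. Initially $\sigma(m)=s_m^0$ for all $m$, and $\pi$ is empty.

***Transitions.*** The unordered reverting semantics has three kinds of steps.

- *Host.* A host $h$ puts a packet from its given set $P_h\subseteq P$ on an outgoing channel, or removes a packet from an incoming channel.
- *Processing.* A middlebox $m$ in state $s$ removes a pending $x\in X_m$ and chooses $(w,o)\in\delta(x,s)$. It moves to $s\lhd w$ and adds $o$ to $\pi$.
- *Reverting.* A middlebox $m$, in any state, moves to $s_m^0$.

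Let $\mathcal R$ be the set of reachable configurations. The network is *safe* if no middlebox is in state $\mathit{err}$ in any configuration of $\mathcal R$. Forgetting the order of packets turns every FIFO run into a run of this semantics.

**Lemma 2 (Replay).** *If $(\sigma_1,\pi_1)\in\mathcal R$ and $(\sigma_2,\pi_2)\in\mathcal R$, then $(\sigma_2,\pi_1+\pi_2)\in\mathcal R$.*

## 4 Abstract Interpretation for Reverting Networks

In this section we define an analysis that has the algorithm of [1] as an instance, and then study its precision.

### 4.1 Abstract Interpretation over Views

**Definition 1 (Cover).** A *cover* gives each middlebox $m$ a nonempty finite family $(B_i)_{i\in I_m}$ of sets of its cells, called *views*. It also gives each $x\in X_m$ an index $i(x)\in I_m$ with $C(x)\subseteq B_{i(x)}$. The index sets $I_m$ are disjoint, but views may overlap. The *width* of the cover is $\max_i|B_i|$.

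***Abstract Domain.*** An abstract element is a pair $(V,F)$. Here $F$ is a set of located packets, and each $V_i$ is a set of valuations of $B_i$, possibly including $\mathit{err}$. The order $\sqsubseteq$ is componentwise inclusion. The Cartesian abstraction [4] of a set $Y$ of configurations is $\alpha(Y)=(V,F)$, where

$$V_i=\{\sigma(m)|_{B_i} : (\sigma,\pi)\in Y\}\quad(i\in I_m),\qquad F=\{x : x\in\pi \text{ for some }(\sigma,\pi)\in Y\}.$$

The concretization $\gamma(A)$ is the set of configurations $\kappa$ with $\alpha(\{\kappa\})\sqsubseteq A$. An element *raises an alarm* if some $V_i$ contains $\mathit{err}$.

**Definition 2 (Analysis).** The result $\mu$ of the analysis is the least $(V,F)$ that satisfies the following rules.

- **(R0)** $s_m^0|_{B_i}\in V_i$ for all $m$ and $i\in I_m$. Also $(e,p)\in F$ whenever $e$ leaves a host $h$ and $p\in P_h$.

Whenever $x\in F\cap X_m$, $v\in V_{i(x)}$ and $(w,o)\in\delta(x,v)$:

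- **(R1)** every element of $o$ is in $F$, and $v\lhd w\in V_{i(x)}$;
- **(R2)** $u\lhd w\in V_j$ for all $j\in I_m\setminus\{i(x)\}$ and all $u\in V_j$.

**Proposition 1.** *For a cover of width $k$, the element $\mu$ can be computed in time $4^k n^{O(1)}$, where $n$ is the total size of the network and the cover.*

***The Packet Cover.*** The *packet cover* gives $m$ one view $C_m(p)$ for each $p\in P$, and lets $i(e,p)$ be the index of the view of $p$. Its width is at most $\max_m|Q(m)|$. We write $\alpha^\sharp$ and $\mu^\sharp$ for its abstraction function and its result.

This is the analysis of [1]. A packet state of $p$ is a valuation of $C_m(p)$, listed there by queries instead of cells. The difference is immaterial, since two queries naming the same cell start equal and are always updated together. By Lemma 1, the packet effect semantics of [1] is the image of the semantics above under $s\mapsto(s|_{C_m(p)})_{p\in P}$.

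The transformer of [1, Def. 5] chooses a pending packet $p$, a packet $\tilde p$, and a recorded packet state for each. It runs the program on the state of $p$, applies the assignments to the state of $\tilde p$, and records the result and the outputs. These are rules (R1) and (R2). The displayed transformer does not mention hosts. Rule (R0) supplies their packets, as do the implementation and the worked example of [1].

### 4.2 Soundness and Completeness

**Theorem 1 (Soundness).** *For every network and cover, $\gamma(\mu)$ contains the initial configuration and is closed under all steps. Hence $\alpha(\mathcal R)\sqsubseteq\mu$.*

The completeness theorem of [1] asserts the converse for the packet cover of every network:

$$\mu^\sharp\sqsubseteq\alpha^\sharp(\mathcal R).\tag{$*$}$$

The *lock network* has $H=\{a,b\}$, $T=\{0\}$ and the single middlebox of Fig. 1, with one host on each port. Host $a$ sends $p_a=(a,b,0)$ and host $b$ sends $p_b=(b,a,0)$.

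**Theorem 2 (Incompleteness).** *The lock network is safe, but $\mu^\sharp$ raises an alarm, so $(*)$ is false. More generally, let $A$ be any abstract element for the packet cover of this network. If $\gamma(A)$ contains the initial configuration and is closed under host and processing steps, then $A$ raises an alarm.*

*Example 1.* The false alarm takes four rule applications. Write the packet state of $p_h$ as the pair of values of $\mathtt{busy}(0)$ and $\mathtt{owner}(h)$. Initially both packets have state $00$.

| Packet read, and its state | Command | Rule | Result |
|---|---|---|---|
| $p_a$ in $00$ | acquire | (R1) | $p_a$ has state $11$ |
| $p_b$ in $00$ | acquire | (R1) | $p_b$ has state $11$ |
| $p_b$ in $11$ | release | (R2), applied to $p_a$ in $11$ | $p_a$ has state $01$ |
| $p_a$ in $01$ | abort | (R1) | $\mathit{err}$ |

The third row shows where the proof in [1] fails. That proof invokes [1, Lem. 4], which realizes a pending packet together with one packet state. The transformer uses two packet states of the same middlebox, and resetting the middlebox to obtain the second destroys the first.

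The following condition ensures that (R2) never combines information from two views.

**Definition 3 (Separation).** A cover is *separated* if the following holds for every $m$, every $x\in X_m$, every state $s$ of $m$, and every $(w,o)\in\delta(x,s)$ with $w\ne\mathit{err}$. For each $j\in I_m\setminus\{i(x)\}$, the view $B_j$ is either disjoint from $\operatorname{dom}w$ or contained in it.

**Theorem 3 (Completeness for Separated Covers).** *For every network and every separated cover, $\mu=\alpha(\mathcal R)$. In particular, $\mu$ raises an alarm if and only if the unordered reverting network is unsafe.*

Call a middlebox *keyed* if, for each port, all queries and assignments in the code for that port use the same tuple of atoms. The session firewall of [1, Fig. 2] is keyed: it uses $\mathit{dst}$ on its internal port and $\mathit{src}$ on its external port.

**Corollary 1.** *The following hold for unordered reverting networks.*

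1. *If every middlebox has at most one distinct query, then $\mu^\sharp=\alpha^\sharp(\mathcal R)$. The algorithm of [1] then decides safety in polynomial time.*
2. *For every network, one view per middlebox suffices to compute $\alpha^\sharp(\mathcal R)$ exactly, with width at most $|P|\cdot\max_m|Q(m)|$.*
3. *If every middlebox is keyed and has at most $k$ relations, then safety is decidable in time $4^k n^{O(1)}$, where $n$ is the size of the network.*

Item 2 confirms that the network-level abstractions of [1] lose no precision for safety of unordered reverting networks. These forget the order and multiplicity of packets, and the correlations among middleboxes and channels. The loss comes only from splitting the state of a single middlebox.

### 4.3 Lower Bound

The problem is shown to be coNP-hard in [1] when the number of queries is unbounded. In fact it is PSPACE-hard as soon as two queries are allowed.

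**Theorem 4.** *Safety of unordered reverting networks is PSPACE-complete. Hardness holds with six packet types and a single middlebox that runs a fixed program with two distinct queries.*

Consequently, unless P = PSPACE, no sound and complete algorithm runs in polynomial time for every fixed number of queries.

## 5 Concluding Remarks and Related Work

The algorithm of [1] is sound, and one is the largest bound on the number of queries that guarantees its completeness for unordered reverting networks. We know of no earlier correction of its completeness theorem. The ideas used here have the following sources.

***Stateful Network Verification.*** The model, the packet-state analysis and the locality observation are due to Alpernas et al. [1]. Polynomial fixpoint algorithms for stateless and increasing middleboxes, which need no reverts, appear in [2]. Keyed middleboxes are a syntactic variant of the flow-parallel middleboxes of Panda et al. [10].

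***Replaying Runs.*** Lemma 2 restates the argument behind the sticky packets property of [1]. Stating it for whole configurations makes their two further stickiness lemmas unnecessary. A related copycat argument is used by Esparza, Ganty and Majumdar [6].

***Thread-Modular Verification.*** Malkis, Podelski and Rybalchenko [8, 9] identified the method of Flanagan and Qadeer [7] as a Cartesian abstraction and studied its incompleteness. Fig. 1 transfers the usual mutual exclusion example to AMDL, with hosts in the role of threads.

***Lower Bounds.*** The appendix of [1] on unboundedly many hosts already simulates a Turing machine in one reverting middlebox, with hosts as tape positions. Its number of queries depends on the machine. Theorem 4 uses the same idea and reduces that number to two. It parallels Bylander's theorem [3] that propositional planning is PSPACE-complete with two preconditions and two postconditions per operator.

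## References

1. K. Alpernas, R. Manevich, A. Panda, M. Sagiv, S. Shenker, S. Shoham, and Y. Velner. Abstract interpretation of stateful networks. In *SAS*, 2018. arXiv:1708.05904.
2. K. Alpernas, A. Panda, A. Rabinovich, M. Sagiv, S. Shenker, S. Shoham, and Y. Velner. Some complexity results for stateful network verification. *Formal Methods in System Design*, 54(2):191–231, 2019.
3. T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69(1–2):165–204, 1994.
4. P. Cousot and R. Cousot. Systematic design of program analysis frameworks. In *POPL*, 1979.
5. W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming*, 1(3):267–284, 1984.
6. J. Esparza, P. Ganty, and R. Majumdar. Parameterized verification of asynchronous shared-memory systems. In *CAV*, 2013.
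7. C. Flanagan and S. Qadeer. Thread-modular model checking. In *SPIN*, 2003.
8. A. Malkis, A. Podelski, and A. Rybalchenko. Thread-modular verification is Cartesian abstract interpretation. In *ICTAC*, 2006.
9. A. Malkis, A. Podelski, and A. Rybalchenko. Precise thread-modular verification. In *SAS*, 2007.
10. A. Panda, O. Lahav, K. Argyraki, M. Sagiv, and S. Shenker. Verifying reachability in networks with mutable datapaths. In *NSDI*, 2017.
11. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Computer and System Sciences*, 4(2):177–192, 1970.

## A Proofs

**Proof of Lemma 1.** A command consults the state only by querying cells of $C(x)$. Each query returns the last value that the command has assigned to the cell, or the value in $s$ if there is none. By induction along the command, its guard, assignments and outputs are determined by $x$ and $s|_{C(x)}$. The identity holds because overwriting acts cell by cell, and both sides are $\mathit{err}$ if $s$ or $w$ is. ∎

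**Proof of Lemma 2.** Run to $(\sigma_1,\pi_1)$ and revert every middlebox. Then repeat a run that leads to $(\sigma_2,\pi_2)$, leaving the packets of $\pi_1$ pending. Additional pending packets disable no step. ∎

**Proof of Proposition 1.** Rules (R0)–(R2) are propositional Horn clauses over the facts "$x\in F$" and "$v\in V_i$", with at most three premises each. A clause for (R1) or (R2) is specified by $x$, $v$, a guarded command, and, where needed, one output located packet or a pair $(j,u)$. There are at most $2^k+1$ choices for each of $v$ and $u$, and polynomially many for the rest. So the clauses can be listed in time $4^k n^{O(1)}$. The least model of a set of definite Horn clauses is computable in time linear in its size [5]. ∎

**Proof of Theorem 1.** Let $\mu=(V,F)$. Rule (R0) accounts for the initial configuration, for packets sent by hosts, and for reverting steps. Removing a packet preserves membership in $\gamma(\mu)$.

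Suppose that, in a configuration of $\gamma(\mu)$, the middlebox $m$ processes $x$ in state $s$ with effect $(w,o)$. Then $x\in F$ and $s|_{B_j}\in V_j$ for all $j\in I_m$. By Lemma 1, the rules apply with $v=s|_{B_{i(x)}}$ and $u=s|_{B_j}$. They put the elements of $o$ in $F$, and $(s\lhd w)|_{B_j}$ in $V_j$ for all $j\in I_m$. So the next configuration is in $\gamma(\mu)$. ∎

**Proof of Theorem 2.** Write a state as the value of $\mathtt{busy}(0)$ followed by the set $\mathtt{owner}$, and put

$$s_0=(0,\emptyset),\qquad s_a=(1,\{a\}),\qquad s_b=(1,\{b\}).$$

In $s_0$ only the acquire command is enabled, and it leads to $s_a$ or $s_b$. In $s_h$ only the release command is enabled, and only for packets with source $h$. It leads to $s_0$, as does reverting. These three states are therefore the only reachable ones, and the network is safe.

Let $A$ be as in the statement. For each $h\in\{a,b\}$, sending and then processing $p_h$ shows that $\gamma(A)$ contains a configuration with $p_h$ pending and a configuration with state $s_h$.

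Now consider $s^*=(1,\{a,b\})$. The view of any packet with source $h$ is $\{\mathtt{busy}(0),\mathtt{owner}(h)\}$, and $s^*$ agrees with $s_h$ on this view. Hence $\gamma(A)$ contains the configuration with state $s^*$ and with $p_a$ and $p_b$ pending on their channels. From there, processing $p_b$ leads to $(0,\{a\})$, and processing $p_a$ then aborts. So $A$ raises an alarm.

By Theorem 1 this applies to $A=\mu^\sharp$. Since $\alpha^\sharp(\mathcal R)$ raises no alarm, $(*)$ fails. ∎

**Proof of Theorem 3.** By Theorem 1 and the minimality of $\mu$, it suffices to show that $(V,F)=\alpha(\mathcal R)$ satisfies the rules. Rule (R0) is witnessed by runs of at most one step.

Let $x\in F\cap X_m$, $v\in V_{i(x)}$ and $(w,o)\in\delta(x,v)$. Some reachable configuration has $x$ pending, and some reachable configuration has $m$ in a state $s$ with $s|_{B_{i(x)}}=v$. By Lemma 2, a single reachable configuration has both properties. By Lemma 1, $m$ can process $x$ there with effect $(w,o)$. Thus the elements of $o$ are in $F$, and

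$$(s|_{B_j})\lhd w=(s\lhd w)|_{B_j}\in V_j\qquad\text{for all } j\in I_m.\tag{1}$$

Taking $j=i(x)$ gives (R1).

For (R2), let $j\in I_m\setminus\{i(x)\}$ and $u\in V_j$. If $w=\mathit{err}$, then $u\lhd w=\mathit{err}\in V_j$ by (1). Suppose that $w\ne\mathit{err}$, so that also $s\ne\mathit{err}$. If $u=\mathit{err}$ or $B_j\cap\operatorname{dom}w=\emptyset$, then $u\lhd w=u\in V_j$. Otherwise $B_j\subseteq\operatorname{dom}w$ by separation. Then $u\lhd w=w|_{B_j}=(s|_{B_j})\lhd w$, which is in $V_j$ by (1). ∎

**Proof of Corollary 1.** In each case we exhibit a separated cover and apply Theorem 3 and Proposition 1.

1. Every view of the packet cover has at most one cell, so it is disjoint from $\operatorname{dom}w$ or contained in it.
2. Give $m$ the single view $\bigcup_{p\in P}C_m(p)$. Separation holds vacuously. Restricting the computed valuations to each $C_m(p)$ gives $\alpha^\sharp(\mathcal R)$.
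3. The *key* of $x=(e,p)\in X_m$ is the value at $p$ of the tuple of atoms used by the port of $e$. For each key $\bar d$ that occurs, take the view consisting of all cells of the form $r(\bar d)$, and let $i(x)$ index the view of the key of $x$. Add an empty view for ports that do not access the state. There are at most $|X_m|+1$ views, they are disjoint, and each has at most $k$ cells. Processing $x$ assigns only cells of $B_{i(x)}$, so the cover is separated. ∎

**Proof of Theorem 4 (Membership).** Use the cover of Corollary 1(2), for which (R2) is vacuous and valuations have polynomially many bits. For a set $F$ of located packets, call a valuation of the view of $m$, or $\mathit{err}$, *$F$-reachable* if it arises from the initial valuation by processing a sequence of inputs from $F\cap X_m$.

Start with the set $F$ given by (R0). Repeatedly add any located packet that some $m$ can output on an input from $F\cap X_m$ in an $F$-reachable valuation. When nothing more can be added, $F$ and the $F$-reachable valuations form the least solution $\mu$ of the rules. By Theorem 3, the network is unsafe exactly when $\mathit{err}$ is then $F$-reachable for some $m$.

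Only $F$ needs to be stored between tests. Each test guesses an input sequence and its effects one step at a time, so it lies in NPSPACE, which equals PSPACE [11]. ∎

**Proof of Theorem 4 (Hardness).** Take a deterministic Turing machine with tape alphabet $\{0,1\}$, started in state $z_0$ at position $1$ of a word $y\in\{0,1\}^\ell$. Its accepting state $z_f$ has no moves. Deciding whether it reaches $z_f$ without leaving positions $1,\dots,\ell$ is PSPACE-hard, by padding the input of a polynomial-space machine and coding its symbols in binary.

The middlebox has unary relations `ready` and `bit` over hosts. The packet types are `jump`, `halt` and the four pairs $(b,b')\in\{0,1\}^2$. The program is below. Its first command stands for four commands, one for each pair, and `(p.dst in bit) = b` abbreviates the query or its negation.

```
  p.type = (b,b') and p.src in ready and (p.dst in bit) = b =>
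        ready(p.src) := false; bit(p.dst) := b'; bit(p.src) := true
□ p.type = jump and p.dst in bit =>
        bit(p.dst) := false; ready(p.src) := true
□ p.type = halt and p.src in ready => abort
```

Its only queries are `p.src in ready` and `p.dst in bit`.

The hosts are the positions $t\in\{1,\dots,\ell\}$ and the *instructions* $\iota=(z,t,b)$, where $z$ is a machine state, $t$ is a position and $b$ is a bit. One host is connected to the middlebox, and it may send exactly the following packets.

- Let $\iota=(z,t,b)$, and suppose that the machine, reading $b$ in state $z$ at position $t$, writes $b'$ and moves to state $z'$ and position $t'\in\{1,\dots,\ell\}$. The host may send the *move packet* $(\iota,t,(b,b'))$ and the two *jump packets* $((z',t',b''),\iota,\mathtt{jump})$ with $b''\in\{0,1\}$.
- For each $\iota=(z_f,t,b)$, the host may send $(\iota,\iota,\mathtt{halt})$.

Initially $\mathtt{ready}=\{(z_0,1,y_1)\}$ and $\mathtt{bit}=\{t:y_t=1\}$. The construction takes polynomial time.

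We claim that every reachable non-error state represents some configuration $(z,t,y')$ on the machine's run, in the following sense. The positions in `bit` are those where $y'$ is $1$, and one of two cases holds.

- **(a)** $\mathtt{ready}=\{(z,t,b)\}$ for some $b$, and `bit` contains no instruction.
- **(b)** $\mathtt{ready}=\emptyset$, and `bit` contains exactly one instruction, whose move leads to state $z$ and position $t$.

The initial state satisfies (a), so reverting preserves the claim. In case (a), no jump packet is enabled, because its destination is an instruction. The only move packet that can be enabled is that of $(z,t,b)$. If it exists, it is enabled exactly when $b=y'_t$, and it leads to case (b) for the next machine configuration. In case (b), the enabled packets are the two jump packets whose destination is the instruction in `bit`. Each leads to case (a) for the same machine configuration. This proves the claim.

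A halt packet is enabled exactly in case (a) with $z=z_f$. So if the middlebox aborts, the machine accepts. Conversely, if the machine accepts, the host can follow its run by alternating move and jump packets, always choosing $b''$ to be the next symbol scanned, and then send a halt packet. The network is therefore unsafe if and only if the machine accepts. Since PSPACE is closed under complement, safety is PSPACE-hard. ∎
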